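# Can a Generic Slater Point Prevent Redundant Cuts in the Supporting Hyperplane Method?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supporting hyperplane method can produce a redundant cut only when its line search ends at a nonsmooth boundary point. Yamada and Tanaka prevent such cuts by choosing an extreme normal there. We ask whether generic starting data would do the same. In the plane they do: for every convex body, almost every pair of an interior point and an initial polygon avoids all corners, whatever the objective. In dimension $n\ge3$ they do not. Suppose that the normal is the average of the active gradients, or that it gives the deepest cut through the boundary point. For each $q\ge3$ we construct a concave program with at most $6nq$ differentiable convex constraints, and an initial polytope, such that for *every* Slater point at least $q^{\lfloor n/2\rfloor}$ cuts become redundant. This persists under small changes of the initial polytope and the objective. Measured against the number of facets of the final polytope, the exponent is the largest possible even for degenerate data. On the same instance, extreme normals need at most $6nq$ cuts, except for a set of Slater points of prescribed small relative volume.

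**Key words:** Concave programming, Degeneracy, Outer approximation, Redundant constraint, Supporting hyperplane method

## 1. Introduction

The supporting hyperplane method of Veinott [11] joins the solution of a polyhedral relaxation to a fixed interior point of the feasible set, and cuts where this segment crosses the boundary. It is used in concave minimization [4] and in convex mixed-integer programming [6]. Serrano et al. [9] identified it with Kelley's method applied to a gauge function. Some of its cuts may later become redundant, and procedures for deleting such cuts were given by Thieu et al. [10] and Horst et al. [3]. Yamada and Tanaka [12] proved that no cut becomes redundant if every normal is an extreme direction of the normal cone. They also showed that the active gradient giving the *shallowest* cut is such a direction.

Their rule matters only at nonsmooth boundary points, which have surface measure zero. One may therefore expect that choosing the interior point at random makes the rule unnecessary. For polytopes this is true. The same principle underlies ray shooting for redundancy removal (Clarkson [1]) and the almost sure facet separation of Conforti and Wolsey [2], which is the closest earlier result known to us. For a curved set, however, the later vertices themselves depend on the interior point. We know of no work that takes this dependence into account.

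This paper shows that the answer depends on the dimension.

* In the plane, almost every choice of the interior point and the initial polygon avoids all corners. If the polygon is circumscribed about the feasible set, it is enough to choose the interior point generically.
* In every dimension $n\ge3$, each of two natural rules for choosing the normal has an instance on which every interior point leads to many redundant cuts. Perturbing the initial polytope and the objective does not help.
* In fixed dimension, these instances attain the largest order of redundancy that any run can have. When the dimension grows, they separate the two rules from the rule of [12] exponentially.

Section 2 formulates the algorithm and bounds the number of redundant cuts in an arbitrary run. Section 3 treats the plane, and Section 4 treats higher dimensions.

We write $\operatorname{int}D$, $\operatorname{bd}D$ and $\operatorname{cl}D$ for the interior, boundary and closure of $D$, and $]a,b[$ for an open segment. The normal cone to a convex set $D$ at $y$ is $N_D(y)$. A boundary point is *smooth* if this cone is a single ray. A nonsmooth boundary point of a planar set is a *corner*.

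## 2. The algorithm and its redundant cuts

We minimize a continuous quasi-concave function $f$ over a compact convex set $D\subset\mathbb R^n$ with nonempty interior.

**ALGORITHM SHM**

**Step 0.** Choose $\hat x\in\operatorname{int}D$, a tolerance $\varepsilon>0$, and linear inequalities defining a polytope $S_1\supset D$.

**Step $k$.**

1. Choose a vertex $v^k$ of $S_k$ minimizing $f$. If $v^k\in D$, stop.
2. Find $y^k\in\,]v^k,\hat x[\,\cap\operatorname{bd}D$. If $\min_{j\le k}f(y^j)-f(v^k)<\varepsilon$, stop.
3. Choose $c^k\in N_D(y^k)\setminus\{0\}$. Put $h_k(x)=\langle c^k,x-y^k\rangle$ and $S_{k+1}=S_k\cap\{h_k\le0\}$.

The second stopping test is the one introduced in [12]. A cut is *redundant* for $S_k$ if deleting it from the list of inequalities leaves $S_k$ unchanged. Since $v^k\in S_k$ and $\hat x\in\operatorname{int}S_k$, we always have

$$y^k\in\operatorname{int}S_k.\tag{1}$$

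Suppose that $D=\{x:g_i(x)\le0,\ i=1,\dots,m\}$, where the $g_i$ are differentiable convex functions satisfying the Slater condition. Then the interior points of $D$ are the Slater points, and $N_D(y)$ is generated by the active gradients [12, Lemma 4.1]. We consider three rules.

* **(EX)** $c^k$ spans an extreme ray of $N_D(y^k)$. This includes the rule of [12].
* **(AV)** $c^k$ is the average of the active gradients.
* **(DP)** $c^k$ maximizes $\langle c,v^k-y^k\rangle/\|c\|$ over $N_D(y^k)\setminus\{0\}$. Up to scaling, it is the projection of $v^k-y^k$ onto this cone.

Rule (DP) takes the deepest cut through $y^k$. It differs from the deepest of all valid cuts, which is studied for example in [5].

**REMARK 2.1.** The algorithm stops under any rule. If a cut is made, then $f(y^k)-f(v^k)\ge\varepsilon$, so $\|v^k-y^k\|$ is bounded away from zero. With $\|c^k\|=1$ we have $h_k(\hat x)\le-\operatorname{dist}(\hat x,\operatorname{bd}D)$, so $h_k(v^k)$ is bounded away from zero as well. Since $h_k(v^l)\le0$ for $l>k$, the points $v^k$ are uniformly separated in the bounded set $S_1$.

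**THEOREM 2.1.** *A cut made at a smooth point is never redundant. In any run, the number of cuts redundant for $S_k$ is at most the number of nonempty faces of $S_k$ of dimension at most $n-2$. For fixed $n$ it is therefore $O(N^{\lfloor n/2\rfloor})$, where $N$ is the number of facets of $S_k$.*

*Proof.* For $j<k$, let $\Gamma_j$ be the face of $S_k$ containing $y^j$ in its relative interior. Then $h_j$ vanishes on $\Gamma_j$. By (1), $h_j(y^l)<0$ for $l>j$, so the faces $\Gamma_j$ are distinct.

Also by (1), the hyperplane of a cut differs from that of every other listed inequality. Hence the $j$th cut is not redundant when $\Gamma_j$ is a facet. This is the case when $y^j$ is smooth, because then only one hyperplane supports $S_k$ at $y^j$. The last assertion follows from the upper bound theorem [7], by which an $n$-polytope with $N$ facets has $O(N^{\lfloor n/2\rfloor})$ faces. □

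**REMARK 2.2.** Genericity is easy to use in two situations. The nonsmooth boundary points have surface measure zero [8, Section 2.2]. So for a *fixed* $v\notin D$, the rays from $v$ through these points cover a null set. Hence no cut is redundant, almost surely, if $\hat x$ is drawn from a density anew at every step. If $D$ is a polytope, a single draw suffices, because only finitely many vertices can be formed from the facet hyperplanes of $D$ and $S_1$.

## 3. Generic data in the plane

Let $n=2$ and $S_1=\{x:l_1(x)\le0,\dots,l_\nu(x)\le0\}$ with affine $l_i$. The *data* are $\theta=(\hat x,l_1,\dots,l_\nu)\in\mathbb R^{2+3\nu}$, subject to the conditions of Step 0. In this section, $v^k$ may be any vertex of $S_k$ outside $D$, and we ignore the stopping tests. The result therefore holds for all objectives simultaneously.

**THEOREM 3.1.** *Let $D\subset\mathbb R^2$ be compact and convex, with nonempty interior.*

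*(i) For almost all data $\theta$, no run meets a corner of $D$.*

*(ii) If $S_1$ is fixed and each of its sides meets $D$, the same holds for almost all $\hat x\in\operatorname{int}D$.*

*For such data, no cut ever becomes redundant.*

We shall perturb the data so that all the steps on which a given step depends move in the same rotational sense. We first locate these steps.

We may assume that the *initial lines* $l_i=0$ are distinct. Fix a run up to step $k$ in which $y^1,\dots,y^{k-1}$ are smooth, and translate $\hat x$ to $0$. Polygons are oriented counterclockwise. A nonzero point is said to belong to an arc of directions if its direction does.

Step $i$ is a *parent* of step $j$ if one of the two edges of $S_j$ at $v^j$ lies on the line $h_i=0$. A step with two parents is *inner*, and every other step is *outer*.

By (1), all initial lines and cut lines are distinct. A smooth point $y^i$ therefore lies only on its own line, and it is in the relative interior of an edge of every later polygon. We also use the following fact.

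**(G)** *Let $I$ be an open arc, each endpoint of which is either some $y^{i'}$ with $i'<j$ or a point of $D$ on an initial line. If $v^j\in I$, then $y^i\in\operatorname{cl}I$ for every parent $i$ of $j$.*

Indeed, otherwise $]y^i,v^j[$ would contain an endpoint of $I$. The line belonging to that endpoint supports $S_j$, so it would coincide with the line $h_i=0$.

**LEMMA 3.1.** *There is a set $A\subset\{1,\dots,k\}$, containing $k$ and the parents of all its members, and there is a vector $\xi$, such that $\det(v^j,\xi)>0$ for every inner $j\in A$. If every side of $S_1$ meets $D$, this inequality can be arranged for every $j\in A$.*

*Proof.* For an inner step $j$ with parents $i,i'$, let $I_j$ be the open arc swept by the path $y^i\to v^j\to y^{i'}$. It contains no earlier point $y^l$. No edge on an initial line meets $I_j$ at step $j$, and since edges only shrink, none does later.

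The edge on $h_j=0$ contains $y^j$ but neither $y^i$ nor $y^{i'}$, so it stays within $I_j$. Thus, if $j$ is a parent of $l$, then $l$ is inner. Moreover $I_l\subset I_j$, because $I_l$ meets $I_j$ and contains neither of its endpoints.

In particular, all parents of outer steps are outer. If $k$ is outer, let $A$ be the set of outer steps.

Otherwise, let $j$ be the first inner step with $v^k\in I_j$. By the preceding inclusion, its parents are outer. The direction of $v^j$ divides $I_j$ into two open arcs, each of angle less than $\pi$. Let $I$ be one of them with $v^k\in\operatorname{cl}I$. Then either $k=j$ or $v^k\in I$. Let $A$ consist of the outer steps, the step $j$, and the steps $l$ with $v^l\in I$. By (G), it contains the parents of its members. Choose $\xi$ so that $\det(\cdot,\xi)>0$ on $\operatorname{cl}I$.

For the last assertion, choose a point of $D$ on each side of $S_1$. By (1), $v^k$ lies in the open arc swept by a path $c\to u\to c'$, where $u$ is a vertex of $S_1$ and $c,c'$ are the chosen points on its two sides. Let $j$ be the first step with $v^j$ in this arc. By (G) and (1), it has no parent, so $v^j=u$. Divide the arc at $u$, define $I$ and $\xi$ as before, and put $A=\{j\}\cup\{l:v^l\in I\}$. □

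*Proof of Theorem 3.1.* A *pattern* specifies an integer $k$, a corner $p$, and, for every $j\le k$, the labels of the two lines whose edges end and start at $v^j$. There are countably many patterns, because $D$ has countably many corners.

Fix a pattern. Let $E$ be the set of data admitting a run with this pattern in which $y^1,\dots,y^{k-1}$ are smooth and $y^k=p$. Normalize the cuts by $\|c^j\|=1$. The data and the pattern determine the run. The normal depends continuously on a smooth point, so induction on the steps shows that $E$ is Borel and that the run depends continuously on $\theta\in E$.

We claim that for each $\theta\in E$ there is a rational vector $\dot\theta$ such that

$$\theta+t\dot\theta\notin E\quad\text{for all small }t>0.\tag{2}$$

This implies that $E$ is null. Indeed, by Fubini's theorem and the density theorem, almost every point of $E$ is a point of linear density of $E$ in every rational direction.

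Take $A$ and $\xi$ from Lemma 3.1, and let $\dot\theta=(\xi,\dot l_1,\dots,\dot l_\nu)$, with the $\dot l_i$ chosen below. Suppose that $\theta+t\dot\theta\in E$ along a sequence $t\downarrow0$, and mark the perturbed objects by a subscript $t$.

Let $v=v^j$. Let $h^-\le0$ and $h^+\le0$ be the inequalities of the edges ending and starting at $v$. The linear form $\det(v,\cdot)$ is positive on both oriented edge directions. It therefore equals $\langle\alpha_t\nabla h_t^+-\beta_t\nabla h_t^-,\cdot\rangle$, where $\alpha_t$ and $\beta_t$ have positive limits. Since $h_t^\pm(v_t)=0$ and $y_t=(1-\lambda_t)v_t+\lambda_t t\xi$ with $\lambda_t\to\lambda\in\,]0,1[$, we obtain

$$\det(v,y_t)=(1-\lambda_t)\bigl(\beta_th_t^-(v)-\alpha_th_t^+(v)\bigr)+\lambda_t\,t\det(v,\xi).\tag{3}$$

We show by induction over $j\in A$ that (3) is positive for small $t$, that is, that $y^j$ moves strictly counterclockwise.

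Consider a parent $i$ of $j$. Choose coordinates in which $y^i$ is the origin and $D$ is locally the epigraph of a convex function $\psi\ge0$. By induction, $y^i_t=(s,\psi(s))$ with $s\downarrow0$. The value of the perturbed cut at a point $(z,0)$ is a positive multiple of $\psi(s)+\psi'(s)(z-s)$. This is nonnegative for $z\ge s$ and nonpositive for $z\le0$. Hence each parent contributes a nonnegative term to (3).

In case (ii), take all $\dot l_i=0$. The last term of (3) is positive, and the induction is complete.

In case (i), the edges of $S_1,\dots,S_k$ lying on a given initial line are nested. If there are any, let $\dot l_i$ vanish at the midpoint of the smallest one and increase in the counterclockwise direction. Whenever this line carries an edge at $v$, it contributes at least a positive constant times $t$ to (3). After shrinking $\xi$, the expression (3) is therefore positive for all outer steps. For the inner steps in $A$, it is positive by Lemma 3.1.

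These conditions on $\dot\theta$ (on $\xi$ alone in case (ii)) are finitely many strict linear inequalities, so they have a rational solution. For $j=k$ we get $y^k_t\ne p$, a contradiction. This proves (2). The statement on redundant cuts follows from Theorem 2.1. □

## 4. Persistent redundancy in dimension three and higher

**THEOREM 4.1.** *Let $n\ge3$, $q\ge3$, $d=\lfloor n/2\rfloor$ and $0<\delta<1$, and fix one of the rules (AV), (DP). There exist*

* *a compact set $D\subset\mathbb R^n$, defined by $m\le6nq$ differentiable convex functions on $\mathbb R^n$ satisfying the Slater condition,*
* *a polytope $S_1\supset D$ and a piecewise linear concave function $f$,*
* *an open set $W\subset D$ with $\operatorname{vol}W\ge(1-\delta)\operatorname{vol}D$,*

*such that Algorithm SHM with $\varepsilon=1$ behaves as follows, however ties between optimal vertices are broken.*

*(i) Under the fixed rule, for every $\hat x\in\operatorname{int}D$, at least $q^d$ cuts are redundant for the final polytope.*

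*(ii) Under the fixed rule, for every $\hat x\in W$, the final polytope has at most $m$ facets.*

*(iii) Under rule (EX), for every $\hat x\in W$, at most $m$ cuts are made.*

*These assertions remain true if the coefficients of $S_1$ are changed slightly and $f$ is replaced by a continuous quasi-concave function uniformly close to it. The permitted size of these changes does not depend on $\hat x$.*

For fixed $n$, assertions (i) and (ii) show that the bound of Theorem 2.1 is attained, up to a constant, on an open set of data. For $q=3$ and $\hat x\in W$, the fixed rule makes at least $3^{\lfloor n/2\rfloor}$ cuts, whereas (EX) makes at most $18n$.

The idea is that a cut tangent to a curved surface carries information about $\hat x$. We shape the surfaces so that the later vertices move with $\hat x$ in exactly the way that keeps several constraints tied. We first design a degenerate run on a polyhedron, with the interior point at infinity, and then bend some facets.

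### 4.1. A POLYHEDRON WITH MARKED RIDGES

A *facet function* of a polyhedron is an affine function that is nonnegative on the polyhedron and defines one of its facets. We use one for each facet. A pointed polyhedron is *simple* if each vertex lies on exactly $n$ facets. Given a unit vector $e$, the *slope* of an affine function $G$ is $\langle\nabla G,e\rangle$.

**LEMMA 4.1.** *There are a simple polyhedron $P\subset\mathbb R^n$ and a unit vector $e$ such that one facet function $w$ has slope $2$ and all the others have slope $1$. There are pairs $(a_i,b_i)$, $i\in\mathcal I$, of facet functions other than $w$, and $q^d$ vertices with $w>0$, called targets. With $J(u)=\{i:a_i(u)=b_i(u)=0\}$, the following hold.*

*(P1) At each vertex $u$, the functions $b_i$, $i\in J(u)$, are distinct, and none equals any $a_j$, $j\in J(u)$.*

*(P2) For each $i$ there is a vertex $u_i$ with $w(u_i)=0$ and $J(u_i)=\{i\}$. There is also a vertex $u_i'$ with $w(u_i')>0$ such that either $J(u_i')=\{i\}$, or $u_i'$ is a target and $J(u_i')=\{i,j\}$ for some $j$.*

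*(P3) The sets $J(u)$ of the targets have at least two elements, and those of distinct targets are incomparable.*

*(P4) For each target $u$, the orthogonal projection of $e$ onto the span of the vectors $\nabla(a_i+b_i)$, $i\in J(u)$, is a combination of them with positive coefficients.*

The vectors in (P4) are linearly independent by (P1).

*Proof.* Let $n\ge4$. The unbounded polygon

$$\Pi=\{(s,t):t\ge2rs-r^2,\ r=0,\dots,q+1\}$$

has vertices $\pi_0,\dots,\pi_q$, where $\pi_r$ has first coordinate $r+\frac12$. Put

$$P=\{x\in\Pi^d\times\mathbb R_+^{\,n-2d}:s_1+\dots+s_d\ge0\},$$

and let $w$ be a positive multiple of $s_1+\dots+s_d$. Every vertex of the product has $w>0$, so $P$ is simple. Let $e$ be proportional to the vector with $(1,2q+3)$ in each planar factor and, if $n$ is odd, $1$ in the last coordinate. All slopes are positive and can be scaled as required.

For $i=(l,r)$ with $1\le l\le d$ and $1\le r\le q$, let $a_i,b_i$ be the two facet functions of the $l$th factor that vanish at $\pi_r$. The targets are the vertices of the product having no component $\pi_0$. Let $u_i'$ be the vertex with $\pi_r$ in factor $l$ and $\pi_0$ in the other planar factors. To obtain $u_i$, slide one of these other components along the ray $t=0$ until $w=0$. Properties (P1)–(P3) are immediate. Property (P4) holds because the vectors concerned are mutually orthogonal and have positive inner product with $e$.

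Let $n=3$ and $e=(0,0,1)$. Let $\mathbf n_r\in\mathbb R^2$, $r\in\mathbb Z/q\mathbb Z$, be the consecutive vertices of a regular polygon centered at $0$. Take the facet functions

$$w=2x_3,\qquad b^r=x_3+1-\langle\mathbf n_r,(x_1,x_2)\rangle,\qquad a^r=\tfrac13(b^r+b^{r+1}+x_3)-\tau_0,$$

with small $\tau_0>0$. The functions $w$ and $b^r$ define a simple polyhedron with $q$ vertices, and each $a^r$ truncates one of them to a triangle. Mark the pairs $(a^r,b^r)$ and $(a^r,b^{r+1})$. The top vertex of each triangle is a target, and its two bottom vertices serve as the $u_i$. This gives (P1)–(P3). By symmetry, the two coefficients in (P4) are equal, and hence positive. □

### 4.2. A RUN IN FOUR STAGES

Choose $\sigma>0$ small, and then $\kappa>0$ small compared with $\sigma$. Let $\Sigma_i$ be the sum of the $n$ facet functions vanishing at $u_i$. These include $a_i$, $b_i$ and $w$. Define

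$$C_i=\Sigma_i-\tfrac12b_i-\sigma,\qquad F_i=a_i+b_i-\sigma,\qquad T_i=F_i+\kappa w-\tfrac12a_i.\tag{4}$$

Each is a nonnegative combination of facet functions minus $\sigma$, and has slope at least $1$. Let $\mathcal G_1$ consist of the facet functions of $P$ and the $C_i$. Let $\mathcal G$ consist of $\mathcal G_1$, the $T_i$ and the $F_i$.

For a target $u$, put

$$H_u=\sum_{i\in J(u)}\omega_{u,i}F_i,$$

where the weights equal $1$ for rule (AV), and are the coefficients in (P4) for rule (DP). They do not depend on $\sigma$ or $\kappa$. Define

$$U_2=\{G\ge0,\ G\in\mathcal G_1\},\qquad U_3=U_2\cap\{T_i\ge0\ \forall i\},$$

$$U_4=U_3\cap\{H_u\ge0\ \forall u\},\qquad U_5=U_4\cap\{F_i\ge0\ \forall i\}.$$

The *cuts of stages* $1,2,3,4$ are, respectively, the members of $\mathcal G_1$, the $T_i$, the $H_u$ and the $F_i$. From now on, cuts are written in the form "$\ge0$".

**LEMMA 4.2.** *There is a polyhedron $U_1$, with the same recession cone as $P$, whose inequalities have positive slopes and hold on $U_2$ with a uniform positive slack. For $s=1,\dots,4$ there is a set $V_s$ of vertices of $U_s$, one for each cut of stage $s$, with the following properties.*

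*(a) Each $v\in V_s$ violates its own cut and strictly satisfies the other cuts of stage $s$.*

*(b) If $s\ne3$, the only member of $\mathcal G$ negative at $v$ is its own cut. If $v$ belongs to $H_u$, the negative members are the $F_i$, $i\in J(u)$.*

*(c) If $v\in V_2$ belongs to $T_i$, exactly $n$ inequalities of $U_2$ are tight at $v$, and $F_i(v)=w(v)=0$.*

*(d) If $v\in V_3$ belongs to $H_u$, exactly $n$ inequalities of $U_3$ are tight at $v$. They include $a_i\ge0$ and $T_i\ge0$ for all $i\in J(u)$.*

*Proof.* Near a vertex $u$ of $P$, we use the $n$ facet functions vanishing at $u$ as coordinates. Within distance $O(\sigma)$ of $u$, the following functions exceed a positive constant independent of $\sigma$ and $\kappa$: the remaining facet functions; the $C_j,T_j,F_j$ with $j\notin J(u)$; and, if $w(u)>0$, all the $C_j$. So only the other functions need checking.

*Stage 1.* For each $G\in\mathcal G_1$ we find a point $z_G$ at which $G$ is negative and all other members of $\mathcal G$ are positive. For a facet function, start at a fixed relative interior point of its facet and move slightly across the facet. For $C_i$, take the point near $u_i$ with $b_i=3\sigma/2$ and all other coordinates equal to $\sigma/(8n)$.

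For small $\vartheta>0$, define $U_1$ by

$$G(x)+\vartheta G'(x)\ge G(z_G)+\vartheta G'(z_G)\qquad(G,G'\in\mathcal G_1).$$

The right-hand sides are negative, which gives the uniform slack on $U_2$. The choices $G'=G$ show that the recession cone is that of $P$. Each $z_G$ lies in $U_1$, and the inequalities tight at it have gradients spanning $\mathbb R^n$. So it is a vertex.

*Stage 2.* Let $p_i$ be the point near $u_i$ with $a_i=\sigma$ and all other coordinates zero. At this point $C_i=F_i=w=0$ and $T_i=-\sigma/2$. The tight inequalities of $U_2$ are given by $C_i$ and $n-1$ facet functions. Put $V_2=\{p_i\}$.

*Stage 3.* Let $u$ be a vertex of $P$ with $w(u)>0$. In the equations of $u$, replace $b_i=0$ by $T_i=0$ for each $i\in J(u)$. By (P1), the new system has a unique solution $v_u=u+O(\sigma)$. For $i\in J(u)$, it satisfies

$$a_i=0,\qquad b_i=\sigma-\kappa w>\sigma/2,\qquad F_i=-\kappa w<0.$$

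So $v_u$ is a vertex of $U_3$ with exactly $n$ tight inequalities. Let $V_3$ consist of the $v_u$ for targets $u$. By (P3), $H_{u'}(v_u)$ exceeds a positive constant for every other target $u'$.

*Stage 4.* Let $u=u_i'$. If $J(u)=\{i\}$, assign $v_u$ to $F_i$. It satisfies all cuts of stage 3 by (P3).

Otherwise $u$ is a target and $J(u)=\{i,j\}$. Follow the edge of $U_3$ from $v_u$ along which $T_j$ becomes positive. On this edge, $F_i=-\kappa w$ and $F_j=T_j-\kappa w$. So $H_u$ vanishes after a distance $O(\kappa)$, before any other inequality of $U_4$ becomes tight. The point reached is a vertex of $U_4$ with $F_i<0<F_j$, and we assign it to $F_i$. □

Next we construct an objective that enforces the order of the stages. Call a polyhedron a *state of stage $s$* if it arises from $U_s$ by adding some, but not all, of the cuts of stage $s$ (possibly none). The points of $V_s$ whose cuts have not been added are its *remaining points*.

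**LEMMA 4.3.** *There is a function $f_0$, the minimum of finitely many affine functions of positive slope, such that:*

*(a) the minimizers of $f_0$ on any state are exactly its remaining points, and the minimum is at most $-2$;*

*(b) $f_0\ge2$ on $U_5$;*

*(c) the set $Z=\{x\in U_1:f_0(x)\le3/2\}$ is compact.*

*Proof.* For $v\in V_s$, let $\ell_v$ be the sum of the slacks of the inequalities of $U_s$ that are tight at $v$. It is nonnegative on $U_s$ and vanishes there only at $v$. All the $U_s$ have the same recession cone, which contains $e$, and $\ell_v$ increases strictly along every nonzero recession direction. Hence $\ell_v$ has compact sublevel sets on $U_1$. There is therefore $\mu>0$ such that $\ell_v\ge\mu$ on $U_{s+1}$ for all $s$ and all $v\in V_s$. Put

$$f_0=\min_{1\le s\le4}\ \min_{v\in V_s}\ M_s\,(2\ell_v/\mu-1).$$

Here $M_4=2$, and for $s=3,2,1$ we choose $M_s\ge2$ so large that all terms of later stages exceed $-M_s$ on $U_1$.

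On a state of stage $s$, the terms of earlier stages are at least $2$. The terms of stage $s$ are at least $-M_s$, with equality exactly at the remaining points, by Lemma 4.2(a). The three assertions follow. □

### 4.3. BENDING THE FACETS

The next lemma is an instance of the standard Lipschitz regularization by infimal convolution.

**LEMMA 4.4.** *Let $\psi$ be convex and continuously differentiable near $y$, with $\psi(y)=0$ and $\nabla\psi(y)=0$. For every $\eta>0$ there is a differentiable convex function $r\ge0$ on $\mathbb R^n$ such that $\|\nabla r\|\le\eta$ everywhere and $r=\psi$ near $y$.*

*Proof.* On a small open ball $B$ about $y$, add to $\psi$ a continuously differentiable convex function that vanishes near $y$ and tends to $+\infty$ at $\operatorname{bd}B$. Call the sum $\psi_1$, and put

$$r(x)=\min_{z\in B}\{\psi_1(z)+\eta\|x-z\|\}.$$

This function is convex, nonnegative and $\eta$-Lipschitz. If $z$ attains the minimum at $x$, then $r(x+u)\le r(x)+\psi_1(z+u)-\psi_1(z)$ for small $u$. So $\nabla\psi_1(z)$ is the only subgradient of $r$ at $x$. Near $y$ we have $\|\nabla\psi_1\|\le\eta$, and $z=x$ attains the minimum. □

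Let $\bar y_i$ be the point of the ray $p_i+\mathbb R_+e$ at which $T_i=0$. The functions $F_i$ and $w$ vanish at $p_i$ and have slope $2$, so $F_i(\bar y_i)=w(\bar y_i)>0$. Near $\bar y_i$, define

$$\phi_i=(1+\kappa)\,F_i^{\gamma}\,w^{1-\gamma}-\tfrac12a_i,\qquad\gamma=\frac1{1+\kappa}.$$

This function is concave, and positively homogeneous in $(F_i,w,a_i)$. Its linearization at a point where $F_i/w=\rho$ is

$$\rho^{\gamma-1}(F_i+\kappa\rho\,w)-\tfrac12a_i.\tag{5}$$

For $\rho=1$ this is $T_i$. We may thus apply Lemma 4.4 to $T_i-\phi_i$ at $\bar y_i$, and obtain a function $r_i$. Put $T_i^\eta=T_i-r_i$, and $G^\eta=G$ for the other members of $\mathcal G$. All the $G^\eta$ are concave and differentiable, and $T_i^\eta=\phi_i$ near $\bar y_i$.

Finally we join two copies of the construction, so that every interior point is far from at least one of them. Rotate the coordinates so that $e$ is the last unit vector, and write $x=(x',x_n)$. Choose $\beta$ with $Z\subset\operatorname{int}Q$, where $Q=[-\beta,\beta]^n$. For large $L$, put $x^\dagger=(x',2L-x_n)$ and define

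$$D=\{x:\|x'\|_\infty\le\beta,\ \ G^\eta(x)\ge0,\ \ G^\eta(x^\dagger)\ge0\ \ (G\in\mathcal G)\},$$

$$S_1=U_1\cap U_1^\dagger\cap\{\|x'\|_\infty\le2\beta\},\qquad f(x)=\min\{2,\,f_0(x),\,f_0(x^\dagger)\},$$

$$W=\{x:\|x'\|_\infty<\beta,\ \sqrt L<x_n<2L-\sqrt L\}.$$

The constraint functions of $D$ are the $-G^\eta(x)$, the $-G^\eta(x^\dagger)$, and $2(n-1)$ affine functions for the bounds on $x'$. We have $|\mathcal G|=8q+1$ for $n=3$, and $|\mathcal G|\le4dq+2d+2$ otherwise. Hence $m\le6nq$.

Clearly $D\subset\operatorname{int}S_1$ and $f=2$ on $D$. If $\eta<1/2$ and $L$ is large, every point of $W$ is a Slater point. Moreover $\operatorname{vol}W/\operatorname{vol}D\to1$ as $L\to\infty$.

### 4.4. PROOF OF THEOREM 4.1

The objects of Sections 4.1 and 4.2, and $\beta$, are now fixed. We choose $\eta$ small, then $L$ large, and then the perturbations of $S_1$ and $f$ small. The symbol $o(1)$ denotes a quantity that the last two choices make as small as we wish, uniformly in $\hat x$ and in the run.

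**The two ends do not interfere.** Since $f=2$ on $D$, a cut is made at $v^k$ only if $f(v^k)\le1+o(1)$. Conversely, the algorithm cannot stop while $S_k$ contains a point with $f\le0$.

Thus a vertex at which a cut is made lies within $o(1)$ of $Z$ or of $Z^\dagger$. We call the step *lower* or *upper* accordingly. Its vertex lies in $\operatorname{int}Q$ or in $\operatorname{int}Q^\dagger$.

For large $L$, the positivity of the slopes shows that on $Q^\dagger$ all the $G^\eta$ are positive, the inequalities of $U_1$ are strict, and $f_0>2$. The mirror statements hold on $Q$.

In an upper step, the bounds on $x'$ and the constraints $G^\eta(x)\ge0$ are strict at both $v^k$ and $\hat x$, and hence at $y^k$. The cut is therefore a nonnegative combination of linearizations of the concave functions $G^\eta(x^\dagger)$. Each linearization dominates its function. So *every upper cut holds strictly on $Q$*. Symmetrically, only constraints $G^\eta(x)\ge0$ can be active in a lower step.

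Every $\hat x$ satisfies $\hat x_n\ge\sqrt L$ or the mirror condition, and the points of $W$ satisfy both. Assume from now on that $\hat x_n\ge\sqrt L$.

**Active constraints in a lower step.** Let $v$ be the vertex and $y$ the boundary point. The unit vector from $v$ toward $\hat x$ is $e'=e+o(1)$. Each $G^\eta$ increases strictly along the line $v+te'$. Its zero is at

$$t=t_G(v)+O(\eta)+o(1),\qquad\text{where }t_G(v)=-G(v)/\langle\nabla G,e\rangle.$$

The point $y$ corresponds to the largest of these zeros. Since $Z$ is compact and disjoint from $U_5$, the function $\max_Gt_G$ has a positive minimum on $Z$. Hence $y$ stays in a bounded set independent of $\eta$ and $L$. Moreover, there is $\tau>0$, also independent of $\eta$ and $L$, such that

$$G^\eta\text{ is active at }y\quad\Longrightarrow\quad G(v)\le-\tau.\tag{6}$$

**The lower steps follow the four stages.** Use the fixed rule. We prove by induction that the lower steps generate the cuts of stages $1,2,3,4$, stage by stage and each exactly once. Up to positive factors, they appear in the following form:

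* the cuts of stages 1 and 4 appear exactly;
* $T_i$ appears as the function $\hat T_i$ given by (5) with $\rho=\rho_i:=F_i(\hat x)/w(\hat x)=1+o(1)$;
* $H_u$ appears with weights $\omega_{u,i}+o(1)$.

Suppose that the lower cuts made so far correspond to a state $U$ of stage $s$. Within $Q$, the current polytope $S_k$ is described by the inequalities of $U$ with coefficients changed by $o(1)$. All its other inequalities are strict on $S_k\cap Q$. The system defining $U\cap Q$ has a strictly feasible point, so $S_k\cap Q$ is within Hausdorff distance $o(1)$ of $U\cap Q$.

By Lemma 4.3(a), the algorithm does not stop. Upper steps leave $S_k\cap Q$ unchanged, and by Remark 2.1 there are only finitely many of them. So another lower step occurs. Its vertex $v$ minimizes the objective on $S_k\cap Q$. It is therefore within $o(1)$ of a remaining point $v^*$ of $U$. By (6), every constraint active at $y$ corresponds to a member of $\mathcal G$ that is negative at $v^*$.

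*If $s=1$ or $s=4$,* there is only one such constraint, by Lemma 4.2(b). It is affine, so it is the new cut.

*If $s=2$,* then $v^*=p_i$ for some $i$. Exactly $n$ inequalities are tight at $p_i$, and they are cuts of stage 1, which are unperturbed. Thus $v=p_i$ exactly. The only active constraint is $T_i^\eta$. Since $T_i^\eta(\bar y_i)=0$ and $e'=e+o(1)$, we have $y=\bar y_i+o(1)$, and so $T_i^\eta=\phi_i$ near $y$. Both $F_i$ and $w$ vanish at $p_i$, so their ratio is constant on $]p_i,\hat x[$ and equals $\rho_i$. By (5), the new cut is $\hat T_i$.

*If $s=3$,* then $v^*=v_u$ for a target $u$. By Lemma 4.2(d), the nearby vertex $v$ satisfies $a_i(v)=\hat T_i(v)=0$ for all $i\in J(u)$. Hence $F_i(v)+\kappa\rho_iw(v)=0$, that is,

$$\frac{F_i(v)}{F_i(\hat x)}=-\kappa\,\frac{w(v)}{w(\hat x)}\qquad\text{for all }i\in J(u).\tag{7}$$

The right-hand side does not depend on $i$. So all the $F_i$, $i\in J(u)$, vanish at the same point of $]v,\hat x[$. The active constraints form a nonempty subset of these, and therefore all of them are active.

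Rule (AV) now returns $H_u$. Rule (DP) projects a positive multiple of $-e'$ onto the cone generated by the $-\nabla F_i$, $i\in J(u)$. By (P4) and continuity, the projection onto their span already lies in this cone, with weights proportional to $\omega_{u,i}+o(1)$.

This completes the induction.

**Assertion (i).** After stage 4, all the inequalities $F_i\ge0$ are listed. Each of the $q^d$ cuts of stage 3 is a positive combination of them, and so is redundant.

**Assertion (ii).** For $\hat x\in W$, the four stages are completed at both ends. Once they are completed at one end, (6) excludes any further step there. The inequalities coming from $U_1$ and $U_1^\dagger$ are then strict on the polytope, and the cuts of stage 3 are implied by the others. The final polytope is described by the remaining $2|\mathcal G|+2(n-1)=m$ inequalities.

**Assertion (iii).** An extreme ray of a finitely generated cone is spanned by one of the generators. So under (EX), each lower cut is the linearization of a single $G^\eta$ at a point of a fixed bounded set. On $Q$, this linearization differs from $G$ by $O(\eta)$. Every later lower vertex therefore satisfies $G(v)\ge-O(\eta)>-\tau$. By (6), which holds under any rule, $G^\eta$ is never active again. The same argument applies at the upper end, so at most $2|\mathcal G|\le m$ cuts are made. □

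**REMARK 4.1.** In the classical method as formulated in [12], the normal is the gradient of a single active constraint. Theorem 4.1(i) applies to this form too. Take the instance for (AV), append the $2q^d$ implied constraints $H_u(x)\ge0$ and $H_u(x^\dagger)\ge0$, and prefer them whenever one is active. Such a constraint is active only when all its summands are. By (P3), the four stages are unchanged.

**REMARK 4.2.** The exponential gap does not come from a long description of the instance. The polytope $S_1$ has $O(n^2q^2)$ inequalities. For $n\ge4$, the minimum of $\ell_v$ over $V_3$ equals

$$\sum_{l=1}^d\ \min_{1\le r\le q}\bigl(a_{(l,r)}+T_{(l,r)}\bigr),$$

plus the facet function of the last factor if $n$ is odd. So $f$ is built from $O(nq)$ affine functions by sums and minima.

## 5. Conclusions

In the plane, generic starting data suffice to keep every cut of the supporting hyperplane method essential. From dimension three on, they cannot replace the choice of extreme normals proposed by Yamada and Tanaka. With averaged normals, or with the deepest cuts through the boundary points, redundant cuts can occur for every Slater point. On an open set of data, their number can reach the order $N^{\lfloor n/2\rfloor}$, which is the maximum over all runs ending with $N$ facets.

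Our examples are stable under changes of the interior point, the initial polytope and the objective, but they use specially shaped feasible sets and nonlinear objectives. We have not determined whether the same order of redundancy occurs with a linear objective. Nor have we determined whether Theorem 3.1(ii) extends to a fixed polygon that is not circumscribed.
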